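# LOWER BOUNDS FOR APPROXIMATE LINEAR FORMULATIONS OF THE DIRECTED GENERAL ROUTING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how well a linear formulation, chosen before the costs are known and allowed arbitrary additional variables, can bound the deadheading cost of the Directed General Routing Problem (DGRP). For a fixed number $p$ of required components, enumeration gives an exact formulation with $O(|V|^{p+1})$ inequalities. We show that accepting very weak bounds hardly lowers this exponent. For every $\varepsilon>0$ and every sufficiently large fixed $p$, there are arbitrarily large graphs on which all formulations with at most $|V|^{(1-\varepsilon)p}$ inequalities have integrality gap at least $2^{\gamma p}$, where $\gamma=\gamma(\varepsilon)>0$. For fixed $p\ge7$, any exponent below $\lfloor (p+1)/4\rfloor$ forces a gap that grows as a power of $|V|$. Both results use 0/1 costs, and on these graphs the K-C, Honeycomb, Path-Bridge and Asymmetric 2-Path-Bridge inequalities add nothing to the basic relaxation. Additive versions hold for the Stacker Crane Problem.

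**Key Words:** Directed General Routing Problem, Stacker Crane Problem, extended formulation, integrality gap.

## 1 Introduction

In the Directed General Routing Problem (DGRP), a vehicle has to serve prescribed vertices and arcs of a directed graph along a cheapest closed walk. The Stacker Crane Problem (SCP) is the case in which all other travel takes place on undirected edges. Every tour pays for the prescribed arcs, so formulations minimize the remaining, or deadheading, cost. The required vertices and arcs form $p$ connected components, and for $p=1$ the problem is a minimum cost flow problem.

Ávila, Corberán, Plana, and Sanchis [1] studied the DGRP polyhedron, building on work for mixed graphs [6, 7]. They described four families of facets beyond the trivial and connectivity inequalities, and their branch-and-cut algorithm had root gaps below 1% in the reported experiments. One may hope that more inequalities, or more variables, would turn this into a guarantee, at least for small $p$. Algorithms give some reason for hope. Frederickson [8] solved the problem in polynomial time for fixed $p$, and Sorge et al. [16] related it to bipartite matching with side constraints. Gutin, Wahlström, and Yeo [11] obtained randomized time $2^p|V|^{O(1)}$ for polynomially bounded integer costs.

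Lower bounds for arbitrary formulations rest on the factorization argument of Yannakakis [17], extended to approximations by Braun et al. [3]. Rothvoss [14] proved an exponential bound for the matching polytope, and Braun and Pokutta [4] and Sinha [15] treated its approximations. The work closest to ours is that of Jia, Svensson, and Yuan [13], who proved an exponential bound for exact descriptions of bipartite matchings with a prescribed, unbounded number of red edges. With a fixed parameter, Gajarský, Hliněný, and Tiwary [9] obtained lower bounds for independent sets, where no fixed-parameter algorithm is expected. We know of no earlier bound for approximate DGRP formulations whose exponent grows with $p$.

We prove two such bounds, for fixed $p$ and sufficiently large graphs from one explicit family.

- For $p$ large in terms of $\varepsilon$, at most $|V|^{(1-\varepsilon)p}$ inequalities leave a gap of at least $2^{\gamma(\varepsilon) p}$ (Theorem 5). Thus every constant ratio requires the exponent $p-o(p)$, whereas $p+1$ suffices for an exact description.
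- For $p\ge7$, at most $|V|^{\lfloor (p+1)/4\rfloor-\varepsilon}$ inequalities leave a gap of $|V|^{\Omega(1)}$ (Theorem 4).

These statements concern the deadheading cost and linear systems that do not depend on the costs. They do not limit branching, or the separation of new families larger than the stated sizes.

Several ideas are borrowed. Costs defined by vertex labels with a parity obstruction appear in [13]. Our obstruction modulo a prime is the classical sum condition for transversals in abelian groups [12]. Random planting and the entropy argument follow Chan et al. [5], who reduced general formulations of constraint satisfaction problems to local ones. Their theorem does not apply directly, because our labels satisfy counting constraints, and Lemma 1 overcomes this. The extrapolation in Theorem 4 follows Grigoriev's knapsack bound [10].

Section 2 fixes the notation. Section 3 gives the exact formulation, the instances, and a lifting theorem. The lower bounds are proved in Section 4.

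## 2 Problem definition and notation

Let $G=(V,A)$ be a strongly connected directed graph without parallel arcs. Let $A_R$ be the set of required arcs and $V_R$ the set of required vertices, including the ends of those arcs. The vertex sets $V_1,\dots,V_p$ of the components of $(V_R,A_R)$ are the *R-sets*, and we assume $p\ge2$. As in [1], a *semitour* is a vector $x\in\mathbb Z_+^A$ satisfying

$$x(\delta^+(v))-x(\delta^-(v))=d_R^-(v)-d_R^+(v)\qquad\forall v\in V,\tag{1}$$

$$x(\delta^+(U))\ge1.\tag{2}$$

Here $d_R^-(v)$ and $d_R^+(v)$ count the required arcs entering and leaving $v$. In (2), $U$ ranges over the unions of at least one, but not all, R-sets with any set of non-required vertices. DGRP($G$) is the convex hull of the semitours, and $\mathrm{OPT}(c)$ is the minimum of $cx$ over it.

A *formulation* for $G$ is a finite system of linear equations and inequalities, in $x$ and any additional continuous variables, whose projection on $x$ contains DGRP($G$). It may depend on $G$, $V_R$ and $A_R$. Its *size* is the number of inequalities, and $\mathrm{LP}(c)$ is the infimum of $cx$ over its solutions. It has *ratio* (or integrality gap) at most $\alpha$ if $\mathrm{LP}(c)\ge\mathrm{OPT}(c)/\alpha$ for all $c\ge0$.

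We write $(a)_j=a(a-1)\cdots(a-j+1)$, with $(a)_0=1$.

## 3 DGRP Formulations

We start with the benchmark for our lower bounds. It is a routine combination of enumeration, as in [8], with the disjunctive formulation of Balas [2].

**Theorem 1** *DGRP($G$) is the projection of a formulation of size at most $6|V_R|^{p-1}|A|$.*

**Proof:** A *plan* consists of a tree on $\{1,\dots,p\}$ rooted at $p$ and a vertex $v_i\in V_i$ for each $i<p$. The number of plans is at most $p^{p-2}(|V_R|/(p-1))^{p-1}\le 3|V_R|^{p-1}/p$.

For each plan, build a network from $p$ copies of $G$. Copy $i<p$ has one unit of supply at $v_i$. It also has an arc from each vertex of the parent R-set of $V_i$ to the same vertex in copy $p$. In copy $p$, vertex $v$ has supply $d_R^-(v)-d_R^+(v)$, reduced by one if $v$ is some $v_i$. Let $x$ be the sum of the flows in the $p$ copies.

Every integer flow gives a semitour. Equations (1) hold by construction. If $U$ avoids $V_p$, it contains some $V_i$ but not its parent, and copy $i$ gives (2). The other case follows from (1) by taking complements.

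Conversely, add $A_R$ to a semitour and follow an Euler tour, starting and ending in $V_p$, of the component containing $V_R$. For $i<p$, take the piece from the last visit to $V_i$ up to the next required vertex. These pieces do not overlap and contain no required arc. Each ends in an R-set whose last visit comes later. They therefore define a plan and the flows in copies $i<p$, and the rest of the semitour goes in copy $p$.

Now multiply the supplies of each network by a nonnegative variable, make these variables sum to one, and let $x$ be the total flow over all networks. Flow polyhedra are integral, and nonnegative circulations are recession directions of DGRP($G$). Hence the projection is DGRP($G$). Each plan uses at most $p|A|+(p-1)|V|+1\le2p|A|$ inequalities. ♦

### The instances

Put $k=p-1$ and let $n\geq2$. The graph $G_{n,k}$ has a depot $o$, two sets $S,T$ of $n$ vertices each, and copies $V_i=\{s^i:s\in S\}$ of $S$ for $i=1,\dots,k$. Its arcs, for $s\in S$, $t\in T$ and $1\le i\le k$, are

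- the required arcs $(t,o)$ and $(o,s)$, and a required cycle through each $V_i$,
- the non-required *forward* arcs $(s,t)$, $(s,s^i)$ and $(s^i,t)$, and
- the reverses of the forward arcs, also non-required.

All $(p+1)n+1$ vertices are required. The R-sets are $V_1,\dots,V_k$ and $V_p=S\cup T\cup\{o\}$. By (1), a semitour sends one unit out of each vertex of $S$ and one unit into each vertex of $T$.

A *marked matching* $\mu$ is a perfect matching between $S$ and $T$ in which $k$ different pairs carry the marks $1,\dots,k$. It defines a semitour $x^\mu$, which uses the arc $(s,t)$ for an unmarked pair and the path $s,s^i,t$ for the pair with mark $i$.

For a prime $q$, let $\Sigma=\{a,a':a\in\mathbb Z_q\}$ be a set of $2q$ *labels*. A *scheme* consists of $q$, *shifts* $g_1,\dots,g_k\in\mathbb Z_q$, and a vector $\Delta\in\mathbb Z^\Sigma$ such that

$$\sum_a\Delta_a=k=-\sum_a\Delta_{a'},\qquad \sum_a a(\Delta_a+\Delta_{a'})+\sum_{i}g_i\not\equiv0\pmod q.\tag{3}$$

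Put $Z_i=\{(a,(a+g_i)'):a\in\mathbb Z_q\}$. The *excess* of a labeling $u:S\cup T\to\Sigma$ is the vector that counts each label in $S$ and subtracts its count in $T$. A labeling of excess $\Delta$ is *admissible*. It defines 0/1 costs $c^u$, in which the arcs of cost zero are

- all arcs $(s,s^i)$,
- the arcs $(s,t)$ with $u(s)=u(t)$, and
- the arcs $(s^i,t)$ with $(u(s),u(t))\in Z_i$.

**Note 1** For every admissible $u$ we have $\mathrm{OPT}(c^u)\ge1$. Indeed, a semitour of cost zero uses only forward arcs, so it matches $S$ to $T$. Direct arcs contribute nothing to the excess. By the first condition in (3), exactly $k$ paths pass through $V_1\cup\dots\cup V_k$, and by (2) there is one through each $V_i$. Their end labels are $a_i$ and $(a_i+g_i)'$ for some $a_i$, which contradicts the second condition in (3).

**Note 2** Suppose that a formulation of size $r$ has $\mathrm{LP}(c^u)\ge\rho$ for all admissible $u$. Extend each $x^\mu$ to a solution of the formulation. Let $b_i(\mu)$ be its slack in the $i$th inequality, and put $b_0=1$. Farkas' lemma gives numbers $a_i(u)\ge0$ such that

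$$c^ux^\mu-\rho=\sum_{i=0}^r a_i(u)\,b_i(\mu)\qquad\forall u,\mu.\tag{4}$$

This is the only property of the formulation that we shall use.

### K-C, Honeycomb and Path-Bridge inequalities

**Theorem 2** *On $G_{n,k}$, the K-C and Honeycomb inequalities of [1] follow from (2) and $x\ge0$. There are no Path-Bridge or Asymmetric 2-Path-Bridge configurations.*

**Proof:** Each configuration divides $V$ into *clusters* that are unions of R-sets. In the notation of [1], these are $M_0\cup M_K,M_1,\dots,M_{K-1}$ for K-C, $M_1,\dots,M_K$ for Honeycomb, and $M_0\cup M_Z$ together with the $M^i_j$ for the other two families. Every arc between different clusters has an end in $V_p$, so the clusters are joined as a star.

A K-C or Honeycomb inequality has $K$ clusters and right-hand side $2(K-1)$. Its coefficients are nonnegative, and at least 1 between different clusters. It is implied by the sum of (2) over the $K-1$ leaves of the star and their complements.

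In the other two families, each path has at least two inner sets. It would give a cycle through at least three clusters, which a star does not contain. ♦

Consequently, all the inequalities of [1] can be imposed on $G_{n,k}$ by increasing the size by at most $|A|+2^p$, which is $O(n^2)$ for fixed $p$.

### A lifting theorem

Fix a scheme and an integer $d\ge1$. A *core* is a marked matching $\mu_0$ between two sets $S_0,T_0$ of some fixed size $m$. Let $\Omega$ be the set of its admissible labelings, and put $F(\tau)=c^\tau x^{\mu_0}\le m$ for $\tau\in\Omega$. Let $\Omega^*\subseteq\Omega$ consist of the labelings in which every label occurs at least $2d+2$ times on each side. We only consider cores with $\Omega^*\ne\emptyset$.

A *local event* prescribes the labels at both ends of at most $d$ pairs of $\mu_0$. Let $\mathcal C_d$ be the cone of functions on $\Omega^*$ generated by the indicators of local events. Distances from $\mathcal C_d$ are measured in the maximum norm on $\Omega^*$.

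**Theorem 3** *There is $\gamma>0$, depending only on the scheme, $d$ and the core, with the following property. Let $n\ge2m$ and $0<\rho\le1$, and suppose that $F-\rho$ has distance at least $\delta>0$ from $\mathcal C_d$. If a formulation for $G_{n,k}$ of size $r$ has $\mathrm{LP}(c^u)\ge\rho$ for all admissible $u$, then*

$$r+1\ge\gamma\,\delta^{2d+3}\,n^{d+1}.$$

The proof needs three lemmas. A *couple* is any element of $S_0\times T_0$, whether or not it belongs to $\mu_0$. It is *monochromatic* if its ends have equal labels. Let $P$ be a set of disjoint couples, and let $\beta$ be a labeling of the other vertices of the core with excess $\Delta$. The *cube* $(P,\beta)$ is the set of extensions of $\beta$ in which all couples of $P$ are monochromatic. It is a subset of $\Omega$, and we identify it with $\Sigma^P$.

**Lemma 1** *If $w:\Omega\to\mathbb R$ depends on at most $d$ coordinates in every cube, then on $\Omega^*$ it is a function of the labels of at most $d$ vertices.*

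**Proof:** Put $\Delta^+=\sum_\sigma\max(\Delta_\sigma,0)$. In a labeling of excess $\Delta$ with $m'$ vertices per side, the maximum number of disjoint monochromatic couples is $m'-\Delta^+$. Since $\Omega^*\neq\emptyset$, we have $m-\Delta^+\ge4d+4$. Thus, when $|P|\le2d$, every $\beta$ has at least four such couples.

A *move* gives a new common label to a monochromatic couple. For fixed $P$ with $|P|\le 2d$, moves connect all the choices of $\beta$. To see this, let $v,v'\in S_0$ have labels $\sigma,\sigma'$ in $\beta$, and take a monochromatic couple $(s,t)$ of $\beta$ with $s\ne v,v'$. Relabel $(s,t)$ with $\sigma$, then $(v,t)$ with $\sigma'$, then $(v',t)$ with $\sigma$, and finally restore $(s,t)$. This exchanges the labels of $v$ and $v'$, and the same works in $T_0$. Moreover, giving one fixed label to a maximum family of disjoint monochromatic couples produces label counts that depend only on $\Delta$. Connectivity follows.

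Let $e\le d$ be the largest number of coordinates on which $w$ depends in any cube. Then:

$(*)$ *If $|P|\le2d$ and $w$ depends on $e$ coordinates in $(P,\beta)$, then $w$ induces the same function on $\Sigma^P$ for every choice of $\beta$.*

Indeed, add a monochromatic couple of $\beta$ to $P$. In the larger cube, $w$ still depends on the same $e$ coordinates, so it cannot depend on the new one. Hence a move preserves the induced function.

By fixing the irrelevant coordinates of a cube that attains $e$, we obtain a set $P=\{(s_j,t_j):1\le j\le e\}$ on which $w$ induces a function $h$ depending on all $e$ coordinates. By $(*)$, $w$ is given by $h$ at every labeling in $\Omega$ in which these couples are monochromatic.

Let $K$ be the set of their $2e$ ends. A *frame* assigns to the vertices of $K$ distinct partners outside $K$, each on the opposite side. Its $2e$ couples define cubes, which we identify with $\Sigma^K$. In any such cube, $w$ is given by $h$ at the points where $s_j$ and $t_j$ have equal labels for all $j$. So it depends on at least one of the coordinates $s_j,t_j$ for each $j$, and therefore on exactly $e$ coordinates. By $(*)$, the induced function on $\Sigma^K$ depends only on the frame.

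Suppose that two frames differ only in the partner of one vertex $v$. Every point of $\Sigma^K$ is realized by a labeling lying in a cube of each frame. To obtain it, give the label of $v$ to both its partners and to one unused vertex on the side of $v$, label the other partners as required, and label the rest with excess $\Delta$. The two frames therefore induce the same function. As there are unused vertices on both sides, such changes connect all frames.

Finally, every $\tau\in\Omega^*$ lies in a cube of some frame, because every label occurs at least $e$ times outside $K$ on each side. Hence $w(\tau)$ is one fixed function of $\tau|_K$, and this function depends on $e$ coordinates. ♦

For a cube $Q$, let $D_Q(w)$ be the least $\ell_1$-distance on $Q$ from $w$ to a function of at most $d$ coordinates. In the rest of this section, $C,C',C''$ are constants depending only on the scheme, $d$ and the core.

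**Lemma 2** *Every $w:\Omega\to\mathbb R_+$ has distance at most $C\sum_QD_Q(w)$ from $\mathcal C_d$, where the sum is over all cubes.*

**Proof:** Choose at most $d$ coordinates in each cube. The sum over the cubes of the distances to functions of the chosen coordinates is a seminorm on the finite-dimensional space $\mathbb R^\Omega$. Up to a constant factor, it bounds the distance to its kernel in the maximum norm.

There are finitely many choices. Hence some $w'$ satisfying the hypothesis of Lemma 1 has $\|w-w'\|_\infty\le\eta$, where $\eta=C'\sum_QD_Q(w)$. The function $w'+\eta$ is nonnegative and, on $\Omega^*$, depends on at most $d$ vertices. It belongs to $\mathcal C_d$ and is within $2\eta$ of $w$. ♦

The next lemma is a form of the entropy argument in [5].

**Lemma 3** *Let $\nu$ be a distribution on $\Sigma^N$ with all probabilities at most $\exp(H)|\Sigma|^{-N}$, and let $\eta>0$ and $\ell\ge1$. There is a set $J$ of at most $\ell H/\eta^2$ coordinates such that every marginal $\nu_I$ with $|I|\le\ell$ is within $\ell_1$-distance $2\eta$ of a function of the coordinates in $I\cap J$.*

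**Proof:** Let $X$ have distribution $\nu$, and put $\Phi(J)=|J|\ln|\Sigma|-\mathrm{Ent}(X_J)$, where Ent is the Shannon entropy in natural units. Then $0\le\Phi(J)\le H$. The relative entropy of $\nu_I$ with respect to the product of $\nu_{I\cap J}$ and the uniform distribution is

$$|I\setminus J|\ln|\Sigma|-\mathrm{Ent}(X_{I\setminus J}\mid X_{I\cap J})\le\Phi(J\cup I)-\Phi(J).$$

Start with $J=\emptyset$. While this relative entropy exceeds $\eta^2$ for some $I$ with $|I|\le\ell$, add $I$ to $J$. This happens at most $H/\eta^2$ times, and then Pinsker's inequality gives the result. ♦

**Proof of Theorem 3:** Place the core inside $S\cup T$, and extend $\mu_0$ to a marked matching $\mu$ by adding $n-m$ unmarked pairs. For $\tau\in\Omega$ and $\xi\in\Sigma^{n-m}$, let $u_{\tau,\xi}$ extend $\tau$ by giving the label $\xi_j$ to both ends of the $j$th added pair. This labeling is admissible, and $x^\mu$ has cost $F(\tau)$ under it.

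Let $\pi$ be a permutation of $S\cup T$ preserving both sides. It acts on labelings and on marked matchings. With $\xi$ uniform, put

$$w_i^\pi(\tau)=b_i(\pi\mu)\;\mathbb E_\xi\,a_i(\pi u_{\tau,\xi}).$$

By (4), $\sum_iw_i^\pi=F-\rho$. Lemma 2 then gives

$$\delta\le C\sum_Q\sum_{i=0}^rD_Q(w_i^\pi)\qquad\text{for every }\pi.\tag{5}$$

We bound the average of the right-hand side over $\pi$.

Fix $i$, $\pi$, and a cube $Q$ with $\ell\ge1$ couples. These couples and the added pairs form $N=\ell+n-m\ge n/2$ *slots*, with the couples numbered first. For $X\in\Sigma^N$, let $u^X$ give the label $X_j$ to both ends of slot $j$ and agree with $Q$ elsewhere. Put $\Gamma(X)=a_i(\pi u^X)$. Let $\varphi$ be a uniformly random permutation of the slots, viewed as a permutation of the vertices.

If $\Gamma=0$, then $w_i^{\pi\varphi}$ vanishes on $Q$. Otherwise, let $\bar\Gamma$ be the mean of $\Gamma$, let $\nu$ be the distribution proportional to $\Gamma$, and put $H=\ln(\max\Gamma/\bar\Gamma)$. On $Q$, the function $w_i^{\pi\varphi}$ equals the marginal of $\nu$ on $\varphi(1),\dots,\varphi(\ell)$, multiplied by

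$$W=\sum_{\tau\in Q}w_i^{\pi\varphi}(\tau)=|\Sigma|^\ell\, b_i(\pi\varphi\mu)\,\bar\Gamma.$$

In $\varphi^{-1}u^X$, all the added pairs are monochromatic. So $\pi\varphi\mu$ has cost at most $m$ under $\pi u^X$, and (4) gives $b_i(\pi\varphi\mu)\Gamma(X)\le m$ for every $X$. Therefore $W\le|\Sigma|^\ell m\exp(-H)$.

Take $J$ from Lemma 3, noting that it does not depend on $\varphi$. If at most $d$ of $\varphi(1),\dots,\varphi(\ell)$ lie in $J$, then $D_Q(w_i^{\pi\varphi})\le2\eta W$. The opposite event has probability at most $2^\ell(\ell H/(\eta^2N))^{d+1}$, and then $D_Q(w_i^{\pi\varphi})\le W$. Since $H^{d+1}\exp(-H)\le(d+1)!$, we obtain

$$\mathbb E_\varphi D_Q(w_i^{\pi\varphi})\le2\eta\,\mathbb E_\varphi\sum_{\tau\in Q}w_i^{\pi\varphi}(\tau)+C'(\eta^2n)^{-(d+1)}.$$

If $\pi$ is uniform, so is $\pi\varphi$. Average over $\pi$, sum over $i$ and $Q$, and use $\sum_iw_i^\pi\le m$. Then (5) yields

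$$\delta\le C''\eta+C''(r+1)(\eta^2n)^{-(d+1)}.$$

Taking $\eta=\delta/(2C'')$ proves the theorem. ♦

## 4 Lower Bounds

It remains to separate $F-\rho$ from $\mathcal C_d$ by a linear functional. We use cores with $k$ marked pairs, $f$ *active* pairs and $(2d+2)|\Sigma|$ *padding* pairs.

Let $E$ be the set of ordered pairs of different labels. For $e=(\sigma,\sigma')\in E$, let $\partial e\in\mathbb Z^\Sigma$ be the unit vector of $\sigma$ minus that of $\sigma'$. Put $Z=Z_1\times\dots\times Z_k$. Suppose that $z\in Z$ and $y\in\mathbb Z_+^E$ satisfy $|y|:=\sum_ey_e\le f$ and

$$\sum_ey_e\,\partial e=\Delta-\sum_i\partial z_i.\tag{6}$$

They define a distribution $\nu_{z,y}$ on $\Omega^*$ as follows.

- The pair with mark $i$ gets the labels $z_i$.
- In a uniformly random arrangement, $y_e$ active pairs get the labels $e$, for each $e\in E$. The other active pairs get $(0,0)$.
- The padding pairs get fixed monochromatic labels, with $2d+2$ pairs for each label.

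On the support of $\nu_{z,y}$ we have $F=|y|$. Call a nonempty subset of $Z$ a *cylinder* if it is obtained by prescribing at most $d$ coordinates. As a function of $(z,y)$, the probability of a local event is a nonnegative constant multiple of

$$\mathbf 1[z\in D]\;(f-|y|)_{\kappa_0}\prod_{e\in E}(y_e)_{\kappa_e}.\tag{7}$$

Here $D$ is a cylinder, and the number of its prescribed coordinates plus $\kappa_0+\sum_e\kappa_e$ is at most $d$.

### 4.1 A gap that grows with the graph

**Theorem 4** *Fix $p\ge7$ and put $d=\lfloor(p-3)/4\rfloor$. There is $\gamma>0$ such that, for all sufficiently large $n$ and all $\alpha\ge1$, every formulation for $G_{n,p-1}$ with ratio at most $\alpha$ on 0/1 costs has size at least $\gamma\,\alpha^{-(2d+3)}n^{d+1}-1$.*

**Proof:** Put $h=2d+1$, so that $k\ge2h$. Take $q=2$, give shift 0 to $h$ marks and shift 1 to the others, and set

$$\Delta_1=h,\qquad\Delta_0=k-h,\qquad\Delta_{1'}=-(k-h),\qquad\Delta_{0'}=-h.$$

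Conditions (3) hold because $h$ is odd. Take $f=h$.

For $j\in\{1,3,\dots,h\}$, choose $z$ uniformly among the vectors in which exactly $(h+j)/2$ marks of each shift have first label 1. Put $y_{(0,1)}=j$, and $y_e=0$ otherwise. Then (6) holds. Let $\nu_j$ be the resulting mixture of the distributions $\nu_{z,y}$.

By (7), the probability of a local event under $\nu_j$ is a polynomial in $j$ of degree at most $d$. It is a nonnegative multiple of a product of falling factorials with arguments among

$$\frac{h+j}2,\qquad\frac{h-j}2,\qquad k-h-\frac{h+j}2,\qquad j,\qquad h-j.$$

At $j=0$, each argument is either zero or greater than $d$. The polynomial is therefore nonnegative at 0.

There are $d+1$ values of $j$. Lagrange interpolation gives constants $\lambda_j$ with $R(0)=\sum_j\lambda_jR(j)$ for every polynomial $R$ of degree at most $d$. The functional $L(w)=\sum_j\lambda_j\mathbb E_{\nu_j}w$ is nonnegative on $\mathcal C_d$. Since $F=j$ under $\nu_j$, we have $L(F-\rho)=-\rho$. Hence $F-\rho$ has distance at least $\rho/\sum_j|\lambda_j|$ from $\mathcal C_d$. Note 1 and Theorem 3, with $\rho=1/\alpha$, complete the proof. ♦

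In particular, fix $K$ and $\varepsilon>0$. For every sufficiently large fixed $p$, formulations of size $O(n^K)$ have ratio at least $n^{1/2-\varepsilon}$ when $n$ is large.

### 4.2 A gap close to the size of the exact formulation

To bring $d$ close to $k$, we first show that only the first moments of $y$ need to be controlled. In this subsection, expectations refer to a uniformly random $z\in Z$.

**Lemma 4** *Suppose that $\lambda:Z\to\mathbb R$ and $Y:Z\to\mathbb R^E$ satisfy*

*(i) $\sum_eY_e(z)\,\partial e=\lambda(z)\big(\Delta-\sum_i\partial z_i\big)$ for every $z$,*

*(ii) $\mathbb E[\lambda\mid D]>0$ and $\mathbb E[Y_e\mid D]>0$ for every cylinder $D$ and every $e\in E$, and*

*(iii) $\sum_e\mathbb E\,Y_e<\rho\,\mathbb E\,\lambda$.*

*Then, for sufficiently large $f$, the function $F-\rho$ has positive distance from $\mathcal C_d$.*

**Proof:** Fix $z$. Equations (6) are flow equations in the complete digraph on $\Sigma$, with integer supplies summing to zero. Their integer solutions affinely span the real solutions. The all-ones vector $\mathbf 1$ is a circulation, so the same is true of the nonnegative integer solutions. By (i), there is thus a finite linear combination $L_z$ of evaluations at nonnegative integer solutions of (6) such that

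$$L_z(1)=\lambda(z),\qquad L_z(y_e)=Y_e(z)\quad\forall e\in E.$$

Choose also an integer solution $y^z$ with all entries at least $d$. Add to $L_z$ the functional

$$R\longmapsto M\big(R(y^z+2\cdot\mathbf 1)-2R(y^z+\mathbf 1)+R(y^z)\big),$$

where $M>0$. This term vanishes on affine functions. It is positive on $R=\prod_e(y_e)_{\kappa_e}$ when $2\le\sum_e\kappa_e\le d$, because a product of at least two positive, strictly increasing affine functions is strictly convex. For large $M$, and by (ii) when $\sum_e\kappa_e\le1$, we get

$$\sum_{z\in D}L_z\Big(\prod_e(y_e)_{\kappa_e}\Big)>0\tag{8}$$

for all cylinders $D$ and all exponents with $\sum_e\kappa_e\le d$.

These choices do not involve $f$. Let $f$ exceed $|y|$ at all the evaluation points, and define

$$L(w)=\sum_{z\in Z}L_z\big(y\mapsto\mathbb E_{\nu_{z,y}}w\big).$$

At each evaluation point, $(f-|y|)_{\kappa_0}/f^{\kappa_0}\to1$ as $f\to\infty$. The number of cylinders and exponents in (7) does not grow with $f$. By (8), $L$ is therefore nonnegative on $\mathcal C_d$ for large $f$. By (iii), $L(F-\rho)<0$. ♦

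**Theorem 5** *For every $\varepsilon>0$ there are $\gamma>0$ and $p_0$ such that the following holds for each $p\ge p_0$ and all $n\ge n_0(p,\varepsilon)$. For every formulation for $G_{n,p-1}$ of size at most $|V|^{(1-\varepsilon)p}$, there are 0/1 costs $c$ with*

$$\mathrm{LP}(c)<2^{-\gamma p}\qquad\text{and}\qquad\mathrm{OPT}(c)\ge1.$$

**Proof:** We may assume $\varepsilon<1$. Fix a prime $q\ge3/\varepsilon$. In Steps 1 to 4, implicit constants depend only on $q$, and $k$ is large in terms of $q$. Put $g_i=i\bmod q$ and $d=\lfloor(1-2/q)k\rfloor$.

Choose $\Delta_a\in\{\lfloor k/q\rfloor,\lceil k/q\rceil\}$ with sum $k$, and put $\Delta_{a'}=-\Delta_a$. If the second condition in (3) fails, move one unit from $\Delta_0$ to $\Delta_1$. This gives a scheme.

The vectors $\sum_i\partial z_i-\Delta$ lie in a translate of a lattice that misses the origin. We shall build signed weights that, averaged over any cylinder, imitate a point mass at the origin.

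*Step 1: any two shifts generate the same lattice.* For a shift $g$, let $\Lambda_g$ be the group generated by the differences of the vectors $\partial(a,(a+g)')$, $a\in\mathbb Z_q$. Let $\mathfrak a$ be the ideal generated by $\omega-1$ in the ring $\mathbb Z[\omega]/(\omega^q-1)$. Identify $v\in\mathbb Z^\Sigma$ with the pair $(\sum_av_a\omega^a,-\sum_av_{a'}\omega^a)$. Then $\Lambda_g=\{(\phi,\omega^g\phi):\phi\in\mathfrak a\}$.

As $q$ is prime, $\omega^{g'}-\omega^g$ generates $\mathfrak a$ whenever $g\ne g'$. Also, $\omega^g\phi-\phi\in\mathfrak a^2$ for $\phi\in\mathfrak a$. Hence

$$\Lambda_g+\Lambda_{g'}=\{(\phi,\psi):\phi\in\mathfrak a,\ \psi-\phi\in\mathfrak a^2\}=:\Lambda\qquad\forall g\neq g'.$$

Multiplication by $\omega-1$ is injective on $\mathfrak a$, so $\Lambda$ has rank $2q-2$. It therefore spans the space of vectors whose primed and unprimed entries each sum to zero. Fix a basis $v_1,\dots,v_{2q-2}$ of $\Lambda$, and define real numbers $\zeta_b(z)$ and $\Psi(z)$ by

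$$\sum_i\partial z_i-\Delta=\sum_b\zeta_b(z)\,v_b,\qquad\Psi(z)=\prod_b\operatorname{sinc}\zeta_b(z).$$

Here $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\operatorname{sinc}0=1$. Note that $|\Psi|\le1$, $|\zeta_b\Psi|\le1$ and $|\zeta_b|=O(k)$.

*Step 2: two identities.* For an integer $j\ge0$, put $B_j(x)=2^{-j}\sum_{i=0}^j\binom ji\operatorname{sinc}(x-i)$. Clearly $|B_j|\le1$. For non-integer $x$, partial fractions and the reflection formula for the gamma function give

$$2^jB_j(x)=\frac{(-1)^jj!\,\sin\pi x}{\pi\,x(x-1)\cdots(x-j)}=\frac{j!}{\Gamma(x+1)\,\Gamma(j-x+1)}.$$

The last expression is positive on $[0,j]$. Outside this interval, the middle one has absolute value at most 1. By continuity,

$$B_j(x)\ge-2^{-j}\qquad\forall x\in\mathbb R.\tag{9}$$

By Stirling's formula, $B_j(x)=\Omega(j^{-1/2})$ when $j\to\infty$ and $|x-j/2|=O(\sqrt j)$. Furthermore, for $j\ge1$,

$$\sum_{i=0}^j\binom ji(x-i)\operatorname{sinc}(x-i)=\frac{\sin\pi x}{\pi}\sum_{i=0}^j(-1)^i\binom ji=0.\tag{10}$$

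*Step 3: averages over cylinders.* We claim that there is $\theta=2^{-\Omega(k)}$ such that, for every cylinder $D$ and every $b$,

$$\mathbb E[\Psi\mid D]\ge-\theta,\qquad\big|\mathbb E[\zeta_b\Psi\mid D]\big|\le\theta,\qquad\mathbb E\,\Psi\ge k^{-q}.\tag{11}$$

A cylinder leaves at least $2k/q$ marks unprescribed, and each shift belongs to at most $k/q+1$ marks. For $k\ge q^2$, there are thus two shifts $g\ne g'$ with at least $k/q^2$ unprescribed marks each.

By Step 1, each $v_b$ is a sum of at most $h$ generating differences of $\Lambda_g$ and at most $h$ of $\Lambda_{g'}$, where $h$ depends only on $q$. Call a set of $h$ marks of shift $g$ and $h$ marks of shift $g'$ a *batch*. For each $b$, a batch has two assignments of its coordinates whose sums $\sum\partial z_i$ differ by $v_b$.

From the unprescribed marks, form disjoint batches, $j^*=\lfloor k/(q^2h(2q-2))\rfloor$ of them for each $b$. A batch is *free* if $z$ gives it one of its two assignments. Given $D$, the batches are free independently, each with probability $2q^{-2h}$. Let $j_b$ be the number of free batches for $b$.

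Condition further on the set of free batches and on all coordinates outside them. Then $\zeta_b=I_b-x_b$, where the $x_b$ are fixed reals and the $I_b$ are independent binomial variables with parameters $j_b$ and $1/2$. By (9), the conditional expectation of $\Psi$ is

$$\prod_bB_{j_b}(x_b)\ge-\sum_b2^{-j_b}.$$

By (10), the conditional expectation of $\zeta_b\Psi$ vanishes unless $j_b=0$, so its absolute value is at most $2^{-j_b}$. Since $\mathbb E[2^{-j_b}\mid D]=(1-q^{-2h})^{j^*}$, the first two claims hold with

$$\theta=(2q-2)(1-q^{-2h})^{j^*}.$$

For the third claim, take $D=Z$. The choice of $\Delta$ gives $\mathbb E\,\zeta_b=O(1)$, and independence of the $z_i$ then gives $\mathbb E\,\zeta_b^2=O(k)$. The conditional mean of $\zeta_b$ is $j_b/2-x_b$, so $\mathbb E(j_b/2-x_b)^2=O(k)$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have $j_b=\Omega(k)$ and $|x_b-j_b/2|=O(\sqrt k)$ for all $b$. On this event the product above is $\Omega(k^{-(q-1)})$. The complementary event contributes at least $-\theta$ to $\mathbb E\,\Psi$. This proves (11).

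*Step 4: the weights.* Fix vectors $y^b\in\mathbb R^E$ with $\sum_ey^b_e\,\partial e=v_b$, and define

$$\lambda=\Psi+2\theta,\qquad Y=-\lambda\sum_b\zeta_b\,y^b+Kk\theta\,\mathbf 1,$$

where $K$ is a constant depending only on $q$. Condition (i) of Lemma 4 holds because $\mathbf 1$ is a circulation. By (11),

$$\mathbb E[\lambda\mid D]\ge\theta,\qquad\big|\mathbb E[\lambda\zeta_b\mid D]\big|=O(k\theta),$$

so (ii) holds if $K$ is large enough. Finally, $\sum_e\mathbb E\,Y_e=O(k\theta)$ and $\mathbb E\,\lambda\ge k^{-q}$. Hence (iii) holds with $\rho=2^{-\gamma p}$, for some $\gamma=\gamma(q)>0$ and all large $p$.

*Step 5: conclusion.* Fix such a $p\ge q$. By Lemma 4 and Theorem 3, a formulation with $\mathrm{LP}(c^u)\ge2^{-\gamma p}$ for all admissible $u$ has size $\Omega(n^{d+1})$, with a constant independent of $n$. We have

$$d+1>(1-2/q)(p-1)\ge(1-\varepsilon)p,$$

so this size exceeds $|V|^{(1-\varepsilon)p}$ for large $n$. For a formulation as in the statement, some admissible $u$ therefore has $\mathrm{LP}(c^u)<2^{-\gamma p}$. By Note 1, $\mathrm{OPT}(c^u)\ge1$. ♦

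### 4.3 SCP instances

Replacing each forward arc of $G_{n,k}$ and its reverse by an edge gives an SCP instance. Its semitours are the DGRP semitours that vanish on $A_R$, and a formulation for it need only contain these. Give length 2 to the edges between $S$ and $T$, and length 1 to the others. By (1), the length traveled forwards minus the length traveled backwards is $2n$.

Let $\tilde c^u$ assign to each edge its length plus the cost $c^u$ of its forward arc. These costs are symmetric and lie in $\{1,2,3\}$. Equations (1) and nonnegativity alone give the lower bound $2n$.

**Theorem 6** *Under the assumptions of Theorem 5 on $\varepsilon$, $p$ and $n$, every formulation for this SCP instance of size at most $|V|^{(1-\varepsilon)p}$ has, for some admissible $u$,*

$$\mathrm{LP}(\tilde c^u)<2n+2^{-\gamma p}\qquad\text{and}\qquad\mathrm{OPT}(\tilde c^u)\ge2n+1.$$

*With the assumptions and the scheme of Theorem 4, its size bound holds for every formulation with $\mathrm{LP}(\tilde c^u)\ge2n+1/\alpha$ for all admissible $u$.*

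**Proof:** The total length of a semitour is $2n$ plus twice the length traveled backwards. Hence $\tilde c^ux\ge2n+c^ux\ge2n+1$, by Note 1. For marked matchings, $\tilde c^ux^\mu=2n+c^ux^\mu$. If $\mathrm{LP}(\tilde c^u)\ge2n+\rho$ for all admissible $u$, Farkas' lemma again gives (4), and the proofs of Theorems 4 and 5 apply unchanged. ♦

## 5 Conclusions

For a fixed number $p$ of R-sets, consider the least exponent of $|V|$ that allows linear formulations of ratio $\alpha$ for the deadheading cost. Theorems 1 and 5 place it between $p-o(p)$ and $p+1$, for every constant $\alpha$ and even for $\alpha=2^{o(p)}$. To first order, approximation therefore saves nothing over enumerating the connections between R-sets. This holds although the instances have 0/1 costs and can be solved in randomized time $2^p|V|^{O(1)}$ [11].

We have not estimated how large $n$ must be in terms of $p$, and the bounds for the SCP are only additive. It also remains open which exponent is needed for a ratio bounded by some function of $p$ alone. For $p\ge7$, Theorems 1 and 4 place it between $\lfloor(p+1)/4\rfloor$ and $p+1$.
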